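\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Riid}{R_{\rm iid}}
\newcommand{\Rind}{R_{\rm ind}}
\newcommand{\Rad}{R_{\rm ad}}

\begin{document}

\title{On the Drawdown of Robust Log-Optimal Portfolios:\\ One-Period Tests and the Price of Adaptive Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \textit{robust log-optimal} portfolio maximizes the worst expected logarithmic growth over a polyhedron of return distributions. For growth, it does not matter whether nature fixes one distribution for all $N$ periods or chooses again in each period. We ask how much it matters for the \textit{expected maximum drawdown} of log-wealth. For independent returns, we show that about $\log_2\log N$ one-period expectations determine the worst-case drawdown up to absolute constants, for every market, ambiguity set and horizon. Supporting hyperplanes then solve the drawdown-constrained robust problem within a constant factor, by a linear program of size polylogarithmic in $N$. If nature may react to past returns, the drawdown can be larger, and we find the largest possible ratio: it is $(1+o(1))\log_2\log N$. This rate is attained by a single asset with three outcomes and stationary returns. For box ambiguity, the ratio is exactly one.
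\end{abstract}

{\small\textbf{keywords:} Portfolio Optimization, Kelly Criterion, Distributionally Robust Optimization, Maximum Drawdown, Maximal Inequalities, Linear Programming.}

\section{Introduction}
An investor who reinvests over many periods cares both about how fast wealth grows and about how far it falls along the way. The criterion of Kelly~\cite{kelly} answers the first concern when the return distribution is known, and \cite{sun} extends it to a set of candidate distributions. For a polyhedral set, Hsieh~\cite{hsieh} replaces the logarithm by supporting hyperplanes and obtains a linear program; see \cite{lu,gan} for later developments. For the second concern, \cite{hsieh} proposes adding the \textit{drawdown surrogate} of \cite{barmish}, which is the expected maximum drawdown of log-wealth, and shows that the problem remains concave.

The two ingredients depend on different information. Growth involves only one-period distributions, so \cite{hsieh} can assume identically distributed returns without independence. Drawdown involves the whole path. This suggests the following question. \textit{How much does a set of one-period distributions say about drawdown, and how much does the answer depend on whether nature keeps its choice fixed?}

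The closest results known to us concern a single distribution. The expected maximum drawdown of Brownian motion is computed in \cite{magdon}. For a fixed light-tailed random walk with favorable drift, the maximum drawdown grows like $(\log N)/\theta$, where $\theta$ is the adjustment coefficient \cite{iglehart,karlin}. Non-asymptotic drawdown bounds in terms of $\theta$ and distribution-dependent excess constants are given in \cite{meilijson}. In optimization, \cite{busseti} uses one exponential moment as a convex sufficient condition for limiting the fall below initial wealth. See also \cite{control} for drawdown control by robust invariance. These results do not give two-sided estimates that are uniform over distributions and horizons. Such uniformity is needed here, because the worst distribution changes with the portfolio and with~$N$.

Uniform estimates by one-step quantities are known for moments and quantiles of sums and for exit times \cite{latala,klass,pruitt}, and they are the model for our first theorem. The distinction between a fixed and a reacting nature is standard in decision theory and robust control \cite{epstein,iyengar}. To our knowledge, its effect on maximum drawdown has not been quantified.

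\subsection{Contributions of this Paper}
\begin{itemize}
\item We define an index $\rho$ by one-period tests that are convex in the portfolio and linear in the distribution. For independent returns, the worst-case surrogate lies between $\rho/3$ and $20\rho$ (Theorem~\ref{thm:tests}). This appears to be new even without ambiguity.
\item We turn the tests into a linear program. It gives a feasible portfolio whose robust growth is within an absolute factor of the drawdown-constrained optimum, up to any prescribed tolerance (Theorem~\ref{thm:lp}).
\item We prove that a reacting nature multiplies the surrogate by at most $(1+o(1))\log_2\log N$, and that this is sharp, including the leading constant (Theorem~\ref{thm:price}). The same factor is the worst loss in constrained growth (Corollary~\ref{cor:growth}).
\item We show that the effect is absent for boxes and is at most the number of vertices for any polytope (Theorem~\ref{thm:box}).
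\end{itemize}

\section{Problem Formulation}
This section recalls the model of \cite{hsieh} and defines three versions of its drawdown constraint. Throughout, $N\ge3$, $y^+:=\max\{y,0\}$ and $y\wedge h:=\min\{y,h\}$.

\subsection{Market and Account Value Dynamics}
The return vector $X(k)$ in period $k=1,\dots,N$ takes one of the values $x^1,\dots,x^m\in\mathbb{R}^n$. The ambiguity set is a nonempty polytope
\[
\cP:=\{p\in S_m: A_0p=d_0,\ A_1p\le d_1\},
\]
where $S_m$ is the probability simplex. Outcomes that have probability zero under every $p\in\cP$ are discarded. The weight vector $K$ lies in a polytope $\cK$ containing $0$, and $-1\le K^Tx^j\le B$ on $\cK$ for some $B\ge1$. The account value obeys $V(k)=(1+K^TX(k))V(k-1)$, and the robust growth rate is
\[
g(K):=\min_{p\in\cP}\sum_{j=1}^m p_j\log(1+K^Tx^j).
\]
We call $Y_k:=-\log(1+K^TX(k))$ the \textit{loss} in period $k$. In a one-period expectation $\E_p$ we omit the index $k$. If $K^Tx^j=-1$ for some $j$, then all risks defined below are infinite. We exclude such $K$ when comparing risks.

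\subsection{The Drawdown Surrogate}
For a finite sequence $y=(y_1,\dots,y_N)$, put
\[
\Delta(y):=\max_{0\le \ell\le k\le N}\ \sum_{i=\ell+1}^{k}y_i .
\]
The maximum percentage drawdown is $1-e^{-\Delta(Y)}$. For a tolerance $\delta\in(0,1)$, the surrogate constraint is $\E\Delta(Y)\le\beta$ with $\beta:=-\log(1-\delta)$.\footnote{We allow $\ell=k$, as in \cite{barmish}. The convention $\ell<k$ of \cite{hsieh} differs only on paths that gain in every period, where it makes the drawdown negative.} The following properties are immediate from the definition.
\begin{itemize}
\item[(P1)] $\Delta$ is nondecreasing, convex and positively homogeneous, and $\Delta(y+z)\le\Delta(y)+\sum_kz_k^+$.
\item[(P2)] $\Delta(y)=\max_kw_k$, where $w_0:=0$ and $w_k:=(w_{k-1}+y_k)^+$. This is Lindley's recursion, and we call $(w_k)$ the \textit{running drawdown} of $y$.
\item[(P3)] If $y$ is partitioned into subsequences, then $\Delta(y)$ is at most the sum of their values of $\Delta$.
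\end{itemize}

\subsection{Three Models of Ambiguity}
Define the supremum of $\E\Delta(Y)$ over three classes of return sequences:
\begin{itemize}
\item $\Riid(K)$, over independent returns with one common distribution in $\cP$;
\item $\Rind(K)$, over independent returns, each with its own distribution in $\cP$;
\item $\Rad(K)$, over \textit{adaptive} returns, meaning that the conditional distribution of each $X(k)$ given the earlier returns lies in $\cP$.
\end{itemize}
Clearly $\Riid\le\Rind\le\Rad$. By conditioning on the past, the worst expected growth rate is $g(K)$ in all three models. Each risk $R$ is convex in $K$ by (P1), $g$ is concave, and both vanish at $0$. Hence
\begin{equation}\label{eq:scale}
R(cK)\le cR(K),\qquad g(cK)\ge c\,g(K)\qquad(0<c\le1).
\end{equation}

\begin{problem}[Drawdown-Constrained Robust Growth]
For each model $\bullet\in\{{\rm iid},{\rm ind},{\rm ad}\}$, find
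\[
g^*_\bullet:=\sup\{g(K):K\in\cK,\ R_\bullet(K)\le\beta\}.
\]
\end{problem}

\begin{example}[Three Coin Tosses]
Let $N=3$, and let the losses be independent, equal to $1$ with probability $u$ and to $-1$ otherwise. Then $\Delta$ counts the positive losses, except on the path $(1,-1,1)$. So $\E\Delta=3u-u^2+u^3$, which is neither convex nor concave in $u$. In general, $\E\Delta$ is a polynomial in $p$ given by a sum over $m^N$ paths. The duality argument used in \cite{hsieh} for growth therefore does not apply to it.
\end{example}

\section{One-Period Tests for Drawdown Risk}
In this section, we replace the sum over paths by a few expectations that are linear in $p$.

\subsection{The Tests}
For $t>0$, let $\varphi_t(y):=(e^{ty}-1)/t$, and define
\[
\psi_t(y):=e^{-t}\varphi_t(y\wedge1)+(y-1)^+,\qquad \psi_\infty(y):=(y-1)^+ .
\]
The slope of $\psi_t$ is $\min\{1,e^{t(y-1)}\}$. Thus every $\psi_t$ is convex, nondecreasing and $1$-Lipschitz, with $\psi_t(0)=0$. Let $t_N$ be the least power of two with $t_N\ge\log N$, and put $\cT:=\{1,2,4,\dots,t_N,\infty\}$. This set has at most $\log_2\log N+3$ elements. Our index is
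\begin{equation}\label{eq:rho}
\rho(K):=\inf\Big\{s>0:\ \max_{p\in\cP}\E_p\,\psi_t(Y/s)\le\frac1N\ \text{ for all }t\in\cT\Big\}.
\end{equation}
The test $t=\infty$ is the classical one for the largest single loss \cite{lai}. The finite tests are truncated, horizon-dependent relatives of the exponential constraint in \cite{busseti}.

\subsection{Two-Sided Bounds}
The first lemma extracts one-period information from a small drawdown. Its parameter $h$ will also be needed in Section~\ref{sec:price}.

\begin{lemma}[Necessary Conditions]\label{lem:nec}
Let $Y_1,\dots,Y_N$ be independent and identically distributed, with $\E\Delta(Y)\le r<b$. For all $t>0$ and $h\in(0,b]$,
\[
e^{-t(b+h)}\big(\E\varphi_t(Y_1\wedge h)\big)^++\E(Y_1-b)^+\le\frac{rb}{N(b-r)} .
\]
\end{lemma}

\begin{proof}
Let $W_k$ and $W_k'\le W_k$ be the running drawdowns of $(Y_k)$ and $(Y_k\wedge h)$. Let $\tau$ be the first $k$ with $W_k>b$, or $N$ if there is none. Then $\E W_\tau\le r$ and $W'_\tau\le b+h$. Markov's inequality gives $\E\tau\ge N(1-r/b)$.

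Put $\mu:=\E\varphi_t(Y_1\wedge h)$. We have $\varphi_t((w+y)^+)\ge\varphi_t(w+y)=\varphi_t(w)+e^{tw}\varphi_t(y)$. If $\mu>0$, it follows that $\varphi_t(W_k')-k\mu$ is a submartingale. Hence, for either sign of $\mu$,
\[
\mu^+\,\E\tau\le\E\varphi_t(W'_\tau)\le e^{t(b+h)}\,\E W'_\tau .
\]
Among the periods $k\le\tau$, a loss above $b$ can occur only at $k=\tau$. In that case $W_\tau=W_{\tau-1}+Y_\tau$ and $W'_\tau\le W_{\tau-1}+b$. So in all cases
\[
W'_\tau+\sum_{k\le\tau}(Y_k-b)^+\le W_\tau .
\]
Taking expectations and using Wald's identity gives $\big(e^{-t(b+h)}\mu^++\E(Y_1-b)^+\big)\E\tau\le r$. The lower bound on $\E\tau$ finishes the proof.
\end{proof}

\begin{lemma}[A Maximal Inequality]\label{lem:max}
Let $\theta>0$, and let $U_1,\dots,U_N$ be independent with $\E e^{\theta U_k}=1$. Put $\sigma:=\sum_k\E(e^{\theta U_k/2}-1)^2$. For all $x>0$,
\[
P(\Delta(U)>x)\le\frac{\sigma}{4\sinh^2(\theta x/4)} .
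\]
\end{lemma}

\begin{proof}
Let $G(w):=(e^{\theta w/2}-1)^2$. Then $G(w^+)\le G(w)$, and
\[
\E G(w+U_k)-G(w)=2e^{\theta w/2}\big(1-\E e^{\theta U_k/2}\big)=e^{\theta w/2}\,\E(e^{\theta U_k/2}-1)^2 .
\]
Stop the running drawdown of $U$ when it first exceeds $x$, and sum these increments. This gives $G(x)P(\Delta(U)>x)\le e^{\theta x/2}\sigma$, which is the claim.
\end{proof}

\begin{theorem}[One-Period Characterization]\label{thm:tests}
For every market, ambiguity set, portfolio and horizon,
\[
\tfrac13\,\rho(K)\le\Riid(K)\le\Rind(K)\le20\,\rho(K).
\]
Moreover, every $s>0$ with $s\ge3\Riid(K)$ passes the tests in \eqref{eq:rho}.
\end{theorem}

\begin{proof}
\textit{Lower bound.} Let $s\ge3\Riid(K)$ be positive, and fix $p\in\cP$. Apply Lemma~\ref{lem:nec} to $Y/s$ with $r=1/3$ and $b=h=1/2$. Its right-hand side is $1/N$. Since $\psi_t$ is $1$-Lipschitz,
\[
\psi_t(y)\le e^{-t}\varphi_t(y\wedge\tfrac12)+(y-\tfrac12)^+ ,
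\]
and also $\psi_\infty(y)\le(y-\frac12)^+$. So $s$ passes every test.

\textit{Upper bound.} By homogeneity, suppose that $s=1$ passes the tests. Take independent returns with distributions in $\cP$, and put
\[
Z_k:=(Y_k\wedge1)-e/N,\qquad m_k(t):=\E e^{tZ_k}.
\]
By (P1) and the test $t=\infty$, we have $\E\Delta(Y)\le\E\Delta(Z)+e+1$. It therefore suffices to prove $\E\Delta(Z)\le16$. The finite tests give $m_k(t)\le e^{-te/N}(1+te^t/N)$, so
\begin{equation}\label{eq:mgf}
m_k(1)\le1,\qquad m_k(t)-1\le te^t/N\quad(t=1,2,4,\dots,t_N).
\end{equation}

Call an interval $I$ of periods \textit{$\theta$-bad} if $\prod_{k\in I}m_k(\theta)>1$. This is a deterministic notion, and no interval is $1$-bad. Let $\Theta:=\{1,2,4,\dots,t_N/2\}$. For $\theta\in\Theta$ with $\theta<t_N/2$, let $J_\theta$ be the union of all $2\theta$-bad intervals. For $\theta=t_N/2$, let $J_\theta:=\{1,\dots,N\}$. Define
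\[
U_k^\theta:=\begin{cases}Z_k-\theta^{-1}\log m_k(\theta),&k\in J_\theta,\\0,&k\notin J_\theta.\end{cases}
\]
Given an interval $I$, take the largest $\theta\in\Theta$ for which $I$ is not $\theta$-bad. Then $I\subseteq J_\theta$ and $\sum_IZ_k\le\sum_IU_k^\theta$. Consequently,
\begin{equation}\label{eq:cover}
\Delta(Z)\le\max_{\theta\in\Theta}\Delta(U^\theta).
\end{equation}

Each $U^\theta$ satisfies the hypothesis of Lemma~\ref{lem:max}. We claim that the corresponding sum $\sigma_\theta$ is at most $16\theta e^{4\theta}$. For $k\in J_\theta$, put $\zeta:=e^{\theta Z_k/2}$ and $c:=\E\zeta/(\E\zeta^2)^{1/2}\in(0,1]$. The $k$th term of $\sigma_\theta$ is $2(1-c)$. For $\theta=t_N/2$, this gives $\sigma_\theta\le2N\le2e^{2\theta}$. For smaller $\theta$, we use
\[
1-c\le1-c^2=\min_{a}\E(a\zeta-1)^2\le\E(\zeta-1)^2\le\E(\zeta^4-1)^2=\big(m_k(4\theta)-1\big)-2\big(m_k(2\theta)-1\big).
\]
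On a $2\theta$-bad interval $I$, we have $\sum_I(m_k(2\theta)-1)\ge\sum_I\log m_k(2\theta)>0$. By \eqref{eq:mgf}, the terms of $\sigma_\theta$ in $I$ thus add up to at most $8\theta e^{4\theta}|I|/N$. A minimal family of such intervals covering $J_\theta$ covers each period at most twice. This proves the claim.

Finally, \eqref{eq:cover} and Lemma~\ref{lem:max} give
\[
\E\Delta(Z)\le14+\sum_{\theta\in\Theta}\int_{14}^\infty\frac{4\theta e^{4\theta}\,dx}{\sinh^2(\theta x/4)}
=14+\sum_{\theta\in\Theta}\frac{32e^{4\theta}}{e^{7\theta}-1}\le14+\frac{33}{e^3-1}<16.\qedhere
\]
\end{proof}

\begin{remark}
The proof uses neither finite support nor the shape of $\cP$. It applies to any family of loss distributions with $\sup_p\E_pY^+<\infty$. It also shows that $\Rind\le60\Riid$, so changes of distribution that are scheduled in advance cost only a constant factor.
\end{remark}

\begin{example}[Comparison with a Single Exponent]
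If $\E e^{\theta Y}\le1$, then the bound of \cite{busseti}, summed over starting times, gives $P(\Delta>x)\le Ne^{-\theta x}$. Hence $\E\Delta\le(1+\log N)/\theta$. Take $Y=\pm1$ with $P(Y=1)=(1-N^{-1/2})/2$. The best $\theta$ is asymptotic to $2/\sqrt N$, so this bound has order $\sqrt N\log N$. However, the mean loss is negative, so Doob's inequality for the centered walk gives $\E\Delta\le4\sqrt N$. The single exponent thus loses a factor of order $\log N$, whereas $\rho\le12\sqrt N$.
\end{example}

\section{A Linear Program for the Constrained Problem}
We now linearize the tests by supporting hyperplanes, as \cite{hsieh} does for the objective.

\subsection{Hyperplanes on a Dyadic Grid}
For $x>-1$, put
\[
\Psi_0(x):=-\log(1+x),\qquad \Psi_t(x):=\psi_t\big(\Psi_0(x)/(3\beta)\big)\quad(t\in\cT),
\]
with value $+\infty$ at $x=-1$. These functions are convex and nonincreasing, and they vanish at $0$. Approximating them uniformly to within $1/N$ would take polynomially many hyperplanes. We avoid this by allowing the portfolio to be halved.

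Fix $\varepsilon>0$ and let $\eta:=\min\{1,\varepsilon/2,\beta/N\}$. Let $\mathcal Z$ consist of $0$ and all points $\pm2^i>-1$ with $i\in\mathbb Z$ and $\eta/2\le2^i\le B$. This grid has $M\le3+2\log_2(2B/\eta)$ points. Let $a_{t,z}x+b_{t,z}$ be a supporting line of $\Psi_t$ at $z$, and put $\widehat\Psi_t(x):=\max_{z\in\mathcal Z}(a_{t,z}x+b_{t,z})$.

\begin{lemma}[Approximation up to Halving]\label{lem:half}
Let $\varepsilon_0:=\varepsilon$, and $\varepsilon_t:=1/N$ for $t\in\cT$. For $t\in\{0\}\cup\cT$ and $x\in[-1,B]$,
\[
2\Psi_t(x/2)-\varepsilon_t\le\widehat\Psi_t(x)\le\Psi_t(x).
\]
\end{lemma}

\begin{proof}
The upper bound is convexity. If $|x|\ge\eta$, choose $z\in\mathcal Z$ with $1<x/z\le2$. Since $\Psi_t(0)=0$, convexity gives $a_{t,z}z\ge\Psi_t(z)$ and $\Psi_t(x/2)\le\frac{x}{2z}\Psi_t(z)$. Therefore
\[
\widehat\Psi_t(x)\ge\Psi_t(z)+a_{t,z}z\,(x/z-1)\ge(x/z)\Psi_t(z)\ge2\Psi_t(x/2).
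\]
If $|x|<\eta$, use $z=0$. The slopes of $\Psi_t$ on $[-1/2,\infty)$ lie in $[-2c,0]$, where $c=1$ for $t=0$ and $c=1/(3\beta)$ otherwise. Hence $2\Psi_t(x/2)-a_{t,0}x\le2c\eta\le\varepsilon_t$.
\end{proof}

\subsection{The Program and Its Guarantee}
\begin{problem}[Drawdown-Constrained Linear Program]\label{prob:lp}
In the variables $K$ and $Q_t,\omega_t,v_t,\lambda_t$, where $t\in\{0\}\cup\cT$, solve
\begin{align*}
\max\ &-Q_0\\
{\rm s.t.}\ &K\in\cK;\qquad Q_t\le1/N\quad(t\in\cT);\\
&\lambda_t\succeq0,\quad Q_t=\omega_t+v_t^Td_0+\lambda_t^Td_1\quad\text{for all }t;\\
&a_{t,z}K^Tx^j+b_{t,z}\le\omega_t+(A_0^Tv_t+A_1^T\lambda_t)_j\quad\text{for all }t,\ j\text{ and }z\in\mathcal Z .
\end{align*}
\end{problem}
The last line has at most $mM(\log_2\log N+4)$ rows. For fixed $B$, $\beta$ and $\varepsilon$, this is $O(m\log N\log\log N)$.

\begin{theorem}[Constant-Factor Solution]\label{thm:lp}
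Let $K_h$ solve Problem~\ref{prob:lp} with value $\bar g$, and put $\widehat K:=K_h/120$. Then $\widehat K\in\cK$, $\Rind(\widehat K)\le\beta$, and
\[
g(\widehat K)\le g^*_{\rm ind}\le g^*_{\rm iid}\le\bar g\le120\,g(\widehat K)+\varepsilon .
\]
\end{theorem}

\begin{proof}
For fixed $K$, linear programming duality shows that the least $Q_t$ allowed by the last two lines is $\max_{p\in\cP}\E_p\widehat\Psi_t(K^TX)$. In particular, the program is feasible at $K=0$ and is bounded.

Suppose $K\in\cK$ and $\Riid(K)\le\beta$. By Theorem~\ref{thm:tests}, $s=3\beta$ passes the tests. Since $\widehat\Psi_t\le\Psi_t$, the portfolio $K$ is feasible with objective at least $g(K)$. Hence $g^*_{\rm iid}\le\bar g$.

Now put $K':=K_h/2$. Lemma~\ref{lem:half} gives $2\E_p\Psi_t(K'^TX)\le2/N$ for all $p\in\cP$ and $t\in\cT$. So $\rho(K')\le3\beta$, and $\Rind(K')\le60\beta$ by Theorem~\ref{thm:tests}. For $t=0$, the lemma gives $\bar g\le2g(K')+\varepsilon$. Applying \eqref{eq:scale} to $\widehat K=K'/60$ completes the proof.
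\end{proof}

\section{The Price of Adaptive Ambiguity}\label{sec:price}
We now let nature react to past returns. Define
\[
\Gamma_N:=\sup\ \Rad(K)/\Riid(K),
\]
where the supremum is over all markets, ambiguity sets and portfolios with $0<\Riid(K)<\infty$. Note that $\Rad\le N\max_p\E_pY^+\le N\Riid$. Thus $1\le\Gamma_N\le N$, and $\Rad=0$ whenever $\Riid=0$.

\subsection{A Market with Three Outcomes}
In the following market, no fixed distribution is likely to produce two losses without a gain between them. Nature nevertheless builds a long decline, by moving to a quieter regime after each loss. The regimes are linked by repeated squaring, as in the analysis of balanced allocations \cite{azar}.

\begin{lemma}[A Ladder of Regimes]\label{lem:ladder}
Let $H\ge1$ be an integer and $\gamma\in(0,1)$, and suppose that $\Lambda:=(N/(2\gamma))^{2^{-H}}\ge2$. There is a polygon $\cP$ of distributions on the losses $\{1,0,-1\}$, all with negative mean, such that
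\[
0<\Riid\le1+2\gamma,\qquad \Rad\ge H\Big(1-\frac{2(H+1)}{\gamma\Lambda}\Big).
\]
The second bound is achieved by a stationary sequence.
\end{lemma}

\begin{proof}
Put $c_i:=(\gamma/N)(N/(2\gamma))^{2^{-i}}$ for $0\le i\le H$, and $c_{H+1}:=0$. Then $c_0=1/2$, $c_{i+1}\le c_i/2$ and $Nc_{i+1}^2\le\gamma c_i$. Let $p^i$ give probability $c_{i+1}$ to the loss $1$, probability $c_i$ to the loss $-1$, and the rest to $0$. Let $\cP$ be the convex hull of $p^0,\dots,p^H$.

Take $p\in\cP$, with probabilities $u$ of $1$ and $v>0$ of $-1$. The conditions $u\le v/2$ and $Nu^2\le\gamma v$ define a convex set containing every $p^i$, so they hold for $p$. For $i\ge2$, the event $\Delta\ge i$ requires a period with loss $1$, after which the walk rises by a further $i-1$. By the gambler's ruin formula, it has probability at most $Nu(u/v)^{i-1}$. Summing over $i$ gives $\E\Delta\le1+2Nu^2/v\le1+2\gamma$. Also $\Riid>0$, because $c_1>0$.

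Next, let $\xi_0$ be uniform on $\{0,\dots,H\}$. Given the past and $\xi_{k-1}=i$, draw $Y_k$ from $p^i$ and set $\xi_k:=(i+Y_k)^+$. This chain moves between $i-1$ and $i$ with probability $c_i$ in either direction. So the uniform distribution is invariant, and $(Y_k)$ is stationary. Given the earlier losses, the distribution of $Y_k$ is a mixture of the $p^i$ and lies in $\cP$.

By first-step analysis, the mean passage time from $i-1$ to $i$ is $i/c_i$, and that from $i$ to $i-1$ is $(H+1-i)/c_i$. The mean time to visit $0$ and then $H$ is therefore at most
\[
(H+1)\sum_{i=1}^H\frac1{c_i}\le\frac{2(H+1)}{c_H}=\frac{2(H+1)N}{\gamma\Lambda}.
\]
If both visits occur by time $N$, then the losses between the last preceding visit to $0$ and the visit to $H$ add up to $H$. Markov's inequality gives the claim.
\end{proof}

For any $a>0$, these losses are realized, multiplied by $a$, by holding one asset with returns $e^{-a}-1$, $0$ and $e^a-1$. The returns are identically distributed, as \cite{hsieh} assumes, and the robust growth rate is positive.

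\subsection{The Sharp Upper Bound}
For the converse, we use a Lyapunov function whose exponential rate falls as the drawdown deepens. The next lemma bounds its increments by a mixture of the functions in Lemma~\ref{lem:nec}. The base $2$ in our result comes from the inequality $2^u\le1+u$ on $[0,1]$.

\begin{lemma}[Mixing Truncation Levels]\label{lem:mix}
Fix $\alpha\in(0,\log2)$. For $L>0$, put
\[
f_L(u):=\exp\big(L(1-e^{-\alpha u})\big),\qquad F_L(y):=\int_0^yf_L(u)\,du .
\]
There are $L_\alpha>0$ and a finitely supported probability distribution $\pi$ on $(0,1]$ such that
\[
F_L(y)\le\sum_h\pi_h\,\varphi_{L/(1+h)}(y\wedge h)\qquad\text{for all }L\ge L_\alpha\text{ and }y\le1 .
\]
\end{lemma}

\begin{proof}
We have $e^{\alpha u}<1+u$ on $(0,1]$. So the function $u/(1-e^{-\alpha u})-1-u$, with value $1/\alpha-1$ at $0$, is continuous and positive on $[0,1]$. Choose an integer $\nu\ge2$ with $1/\nu$ below its minimum. By compactness, there is $c>0$ such that
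\begin{equation}\label{eq:margin}
\frac{u}{1+u+1/\nu}\ge1-e^{-\alpha u}+c\qquad(1/\nu\le u\le1).
\end{equation}
Let $\pi$ give positive mass to each of $1/\nu,2/\nu,\dots,1$, with so much mass at $1/\nu$ that its mean $\bar h$ satisfies $1+\bar h<1/\alpha$. The right-hand side of the claim equals $\int_0^y\tilde f(u)\,du$, where
\[
\tilde f(u):=\sum_{h>u}\pi_he^{Lu/(1+h)} .
\]

For $0\le u<1/\nu$, Jensen's inequality gives $\tilde f(u)\ge e^{Lu/(1+\bar h)}\ge e^{L\alpha u}\ge f_L(u)$. For $1/\nu\le u<1$, keep only the term with $u<h\le u+1/\nu$. By \eqref{eq:margin}, $\tilde f(u)\ge(\min_h\pi_h)e^{cL}f_L(u)$, which is at least $f_L(u)$ for large $L$. This proves the claim for $0\le y\le1$.

On $(-\infty,0]$, the function $\log f_L-\log\tilde f$ is concave and vanishes at $0$. So the set of $u\le0$ with $f_L(u)\ge\tilde f(u)$ is an interval containing $0$. As $y$ decreases from $0$, the integral $\int_y^0(f_L-\tilde f)$ is thus first nondecreasing and then nonincreasing. It suffices to show that its limit is nonnegative. We have $\int_{-\infty}^0\tilde f=(1+\bar h)/L$. The substitution $v=L(e^{-\alpha u}-1)$ and Jensen's inequality give
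\[
\int_{-\infty}^0f_L=\frac1\alpha\int_0^\infty\frac{e^{-v}}{L+v}\,dv\ge\frac1{\alpha(L+1)} .
\]
This exceeds $(1+\bar h)/L$ for large $L$, which proves the claim for $y<0$.
\end{proof}

\begin{theorem}[Price of Adaptivity]\label{thm:price}
As $N\to\infty$,
\[
\Gamma_N=(1+o(1))\log_2\log N .
\]
The lower bound holds for one asset with three outcomes and stationary returns.
\end{theorem}

\begin{proof}
\textit{Lower bound.} In Lemma~\ref{lem:ladder}, take $\gamma:=1/\log N$ and $H:=\lfloor\log_2(\log N/(2\log\log N))\rfloor$. For large $N$, we have $\Lambda\ge N^{2^{-H}}\ge(\log N)^2$. Hence $\Gamma_N\ge(1-o(1))H=(1-o(1))\log_2\log N$.

\textit{Upper bound.} Fix $r\in(0,1)$ and $\alpha\in(0,\log2)$. Put $A:=r/(1-r)$ and $C:=Ae^{L_\alpha}$. Given any instance, rescale the losses so that $\Riid=r$. Lemma~\ref{lem:nec} with $b=1$ and $t=L/(1+h)$ gives
\[
\E_p(Y-1)^+\le A/N,\qquad e^{-L}\,\E_p\varphi_{L/(1+h)}(Y\wedge h)\le A/N
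\]
for all $p\in\cP$, $L>0$ and $h\in(0,1]$. By Lemma~\ref{lem:mix}, $e^{-L}\E_pF_L(Y\wedge1)\le A/N$ for $L\ge L_\alpha$. Moreover, $F_L(y)$ is nondecreasing in $L$ for either sign of $y$. Therefore
\begin{equation}\label{eq:drift}
e^{-L}\,\E_pF_L(Y\wedge1)\le C/N\qquad\text{for all }L>0\text{ and }p\in\cP .
\end{equation}

Define
\[
L(w):=e^{-\alpha w}\log N,\qquad G(w):=\int_{-\infty}^we^{-L(u)}\,du .
\]
Since $L(w+u)=L(w)e^{-\alpha u}$, we have $G(w+y)-G(w)=e^{-L(w)}F_{L(w)}(y)$. Also $G(w^+)\le G(w)+G(0)$, and
\[
G(0)=\frac1\alpha\int_{\log N}^\infty\frac{e^{-v}}v\,dv\le\frac1{\alpha N}.
\]
Take any adaptive sequence, and let $W_k$ be the running drawdown of $(Y_k\wedge1)$. By \eqref{eq:drift}, the conditional expected increase of $G(W_k)$ in each period is at most $(C+1/\alpha)/N$.

Put $x_0:=\alpha^{-1}\log\log N$ and $x:=x_0+\sqrt{x_0}$. Since $L\le1$ on $[x_0,\infty)$, we have $G(x)\ge\sqrt{x_0}/e$. Stopping when $W_k$ first exceeds $x$ gives
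\begin{equation}\label{eq:q}
P\big(\Delta(Y\wedge1)>x\big)\le q:=\frac{e\,(C+2/\alpha)}{\sqrt{x_0}} .
\end{equation}
Here $q\to0$ as $N\to\infty$, uniformly over instances. The same argument gives \eqref{eq:q} for the remaining periods, conditionally on any history.

Cut the periods into consecutive blocks, completing a block as soon as the value of $\Delta$ for its own truncated losses exceeds $x$. The last block may be incomplete. Every block has $\Delta\le x+1$. By \eqref{eq:q}, the probability of completing at least $i$ blocks is at most $q^i$. For large $N$, properties (P1) and (P3) now give
\[
\E\Delta(Y)\le\frac{x+1}{1-q}+A=(1+o(1))\frac{\log\log N}{\alpha}.
\]
Thus $\limsup_N\Gamma_N/\log\log N\le1/(r\alpha)$. Let $r\to1$ and $\alpha\to\log2$.
\end{proof}

\begin{corollary}[Price in Growth]\label{cor:growth}
Every instance satisfies $g^*_{\rm iid}\le\Gamma_N\,g^*_{\rm ad}$. The supremum of $g^*_{\rm iid}/g^*_{\rm ad}$, over all instances and tolerances with $g^*_{\rm iid}>0$, is $(1+o(1))\log_2\log N$.
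\end{corollary}

\begin{proof}
If $\Riid(K)\le\beta$, then \eqref{eq:scale} gives $\Rad(K/\Gamma_N)\le\beta$ and $g(K/\Gamma_N)\ge g(K)/\Gamma_N$.

For sharpness, take the polygon used in the lower bound of Theorem~\ref{thm:price}. Let $r_1$ and $r_2$ be its values of $\Riid$ and $\Rad$, and let $-\mu<0$ be its largest mean loss. Assign the returns $-a,0,a$ to the outcomes $1,0,-1$, and take $\cK=[0,1]$ and $\beta=ar_1$. As $a\to0$ with $N$ fixed, the functions $g/a$, $\Riid/a$ and $\Rad/a$ converge uniformly to $\mu K$, $r_1K$ and $r_2K$. Hence $g^*_{\rm iid}/a\to\mu$ and $g^*_{\rm ad}/a\to\mu r_1/r_2$. The ratio tends to $r_2/r_1$.
\end{proof}

\subsection{Boxes and Polytopes with Few Vertices}
The last result identifies ambiguity sets for which the linear program also protects against a reacting nature. They include the boxes used in the experiments of \cite{hsieh}.

\begin{theorem}[Simple Ambiguity Sets]\label{thm:box}
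$(i)$ If $\cP=\{p\in S_m:\underline p\le p\le\overline p\}$, with $\underline p\ge0$, then $\Rad=\Riid$.
$(ii)$ If $\cP$ has $\kappa$ vertices, then $\Rad\le\kappa\Riid$.
\end{theorem}

\begin{proof}
For $(i)$, fix $K$. Start from $\underline p$, and assign the remaining mass to outcomes in decreasing order of loss, up to the limits $\overline p$. The resulting $p^*\in\cP$ maximizes $P(Y>y)$ for all $y$ simultaneously. Generate any adaptive sequence by inverse transform sampling from independent uniform variables, with outcomes sorted by loss. Under $p^*$, the same variables give independent losses $Y_k^*\ge Y_k$. Now apply (P1).

For $(ii)$, draw in advance an independent sample of length $N$ from each vertex. In each period, write the required conditional distribution as a mixture of vertices. Select a vertex at random with those weights, and use the next unused entry of its sample. This reproduces the adaptive sequence as an interleaving of initial segments of the $\kappa$ samples. Now apply (P3).
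\end{proof}

\section{Conclusions and Future Work}
For independent returns, a short list of one-period tests determines the robust drawdown surrogate up to constants. This brings the constraint within reach of supporting hyperplanes. Scheduled changes of distribution cost a bounded factor, while changes that react to past returns cost $(1+o(1))\log_2\log N$ in the worst case. Two questions remain open.

\subsection{Sharper Constants}
The constants $20$ and $120$ are worst-case bounds that we have not optimized, and we have not tested the linear program on market data. We do not know the best constants in Theorem~\ref{thm:tests}, or whether a program of similar size can achieve a factor close to one.

\subsection{Tests for the Adaptive Model}
For a general polytope, Theorems~\ref{thm:lp} and~\ref{thm:price} show that $\widehat K/\Gamma_N$ solves the adaptive problem within a factor $O(\log\log N)$, up to the tolerance $\varepsilon$. It would be useful to find a small convex formulation that captures $\Rad$ within a constant factor.

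\end{document}
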